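# Between the direct and the inverse test: signal detection with a noisy operator of arbitrary spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is observed in Gaussian noise through an invertible square matrix, which is itself observed with independent Gaussian errors of known size $\delta$. The singular vectors are unknown. For every list of singular values $(b_k)$, we determine the minimax detection radius, up to a constant factor and an arbitrarily small relative change of $\delta$. The squared radius is that of the inverse $\chi^2$ test plus that of a direct $\chi^2$ test in dimension $n$. The number $n$ solves an explicit equation and vanishes exactly when $\delta^2\sum_k b_k^{-2}\le1$. The lower bound holds even if the singular values are known, and it is attained by a test that does not use them. For operators acting separately on dyadic blocks, and $\delta$ a power of the noise level, we deduce the largest class of spectra for which a Besov ball can be detected at a prescribed polynomial rate.

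## 1 Introduction

To detect a signal in an inverse problem, one may either invert the operator or work with the raw data. Laurent et al. (2011) compared these two strategies in the minimax framework, and Autin et al. (2018) compared them through maxisets. In the model $y_k=b_k\theta_k+\varepsilon\xi_k$, Proposition 4.1 of the latter paper favours the direct strategy under a condition of the form
$$\sqrt d\le C\,b_d^2\Big(\sum_{k\le d}b_k^{-4}\Big)^{1/2}\quad\text{for all } d.\tag{1}$$
That paper ends by proposing to study *maxi-classes*, the analogue of maxisets in which the operator varies.

Condition (1) fails when a few singular values are much smaller than the others, as in boxcar deconvolution (Johnstone and Raimondo, 2004). Inversion can then gain a power of the dimension. It requires knowledge of the operator, however, whereas the direct test does not. The outcome of the comparison must therefore depend on how well the operator is known.

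We study this dependence in the model
$$y=A\theta+\varepsilon\xi,\qquad X=A+\delta G.\tag{2}$$
Here $\theta\in\mathbb R^d$, and $A$ is a real $d\times d$ matrix with singular values $b_1\ge\dots\ge b_d>0$. The entries of $\xi$ and $G$ are independent standard Gaussian variables, and $\varepsilon,\delta>0$ are known. Noisy operators of this kind were studied in estimation by Efromovich and Koltchinskii (2001), Hoffmann and Reiß (2008) and Delattre et al. (2012).

For a known operator, detection radii are given by Laurent et al. (2012) and Ingster et al. (2012). Testing with a partly unknown operator is treated by Marteau and Sapatinas (2017, 2025), Kroll (2019) and Schluttenhofer and Johannes (2020), always with known singular vectors. In the last two papers each singular value is also known up to a constant factor, and the noise in the operator has no effect on signal detection.

In model (2) this noise can have a large effect. Let $n$ be the least non-negative real number such that $\sum_k(n+b_k^2/\delta^2)^{-1}\le1$. We show that the squared minimax radius is
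$$\varepsilon^2\Big(\sum_{k\le d}b_k^{-4}\Big)^{1/2}+\varepsilon^2\,\frac{\sqrt n}{b_d^2},\tag{3}$$
up to an arbitrarily small relative change of $\delta$. The multiplicative constants depend only on that change and on the error probabilities. No regularity of the spectrum is assumed, and no logarithm is lost. Our contributions are:

- a lower bound of order (3) for all tests, including those that know the singular values;
- one test that attains (3) for all spectra at once;
- for operators acting on dyadic blocks, the largest maxi-class that a test can have.

Section 2 sets up the problem and defines maxi-classes. Section 3 states the lower and upper bounds (Theorems 3.1 and 3.2). Section 4 uses them to compare the two approaches and to identify the largest maxi-class (Theorem 4.1). Section 5 discusses the scope of the results and related work on random matrices. All proofs are in Section 6.

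## 2 Signal detection with a noisy operator

### 2.1 The minimax paradigm for a given spectrum

Fix $(\alpha,\beta)\in(0,1/2)^2$. A test $\Delta\in\{0,1\}$ is a possibly randomized function of $(y,X)$, and it rejects $H_0:\theta=0$ when $\Delta=1$. Let $\mathcal O(b)$ be the set of matrices with singular values $b=(b_1,\dots,b_d)$. The minimax radius $\rho^\star=\rho^\star(b,\varepsilon,\delta)$ is the infimum of those $\rho$ for which some test satisfies
$$\mathbb P_{A,0}(\Delta=1)\le\alpha,\qquad \mathbb P_{A,\theta}(\Delta=0)\le\beta\tag{4}$$
for all $A\in\mathcal O(b)$ and all $\|\theta\|\ge\rho$. The test may depend on $b$.

### 2.2 Inverse and direct approaches

To a positive definite matrix $Q$, possibly a function of $X$, we associate the test
$$\Delta_Q=\mathbf 1\Big\{y^TQy-\varepsilon^2\operatorname{tr}Q>\varepsilon^2\sqrt{2/\alpha}\,\|Q\|_{HS}\Big\},\tag{5}$$
where $\|Q\|_{HS}^2=\operatorname{tr}Q^2$.

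*Inverse approach (IP).* Take $Q=(AA^T)^{-1}$. This detects signals with $\|\theta\|^2\ge C\varepsilon^2(\sum_k b_k^{-4})^{1/2}$, but it uses $A$.

*Direct approach (DP).* Take $Q=I$. This uses neither $A$ nor $X$, and detects signals with $\|\theta\|^2\ge C\varepsilon^2b_d^{-2}\sqrt d$.

For diagonal $A$ these are the two tests of Autin et al. (2018). They assess the direct test through $\|A\theta\|$, while we use $\|\theta\|$ for both. Condition (1) says that the two detection thresholds above have the same order.

### 2.3 The maxi-class point of view

We now take $\theta\in l_2(\mathbb N^*)$ and split the indices into blocks $I_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$. As in Delattre et al. (2012), the operator is block diagonal, $A=\bigoplus_jA_j$, and (2) is observed independently on each block. The *spectrum* of $A$ is $b=(b^{(j)})_{j\geq 0}$, where $b^{(j)}$ lists the singular values of the invertible matrix $A_j$.

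Fix $s,t,\nu>0$. For $\varepsilon\in(0,1)$ put
$$D_\varepsilon=\varepsilon^{-4/(1+4s+4t)},\qquad r_\varepsilon=D_\varepsilon^{-s},\qquad \delta=\delta_\varepsilon=D_\varepsilon^{-\nu},$$
and let
$$\Theta_s=\Big\{\theta:\ \sum_{k\ge K}\theta_k^2\le K^{-2s}\text{ for all }K\ge1\Big\}.$$
This is a ball of the Besov space that Autin et al. (2018) associate with the rate $r_\varepsilon$ when $b_k\asymp k^{-t}$. We ask for which spectra it remains detectable at that rate.

**Definition 2.1.** Let $\Delta=(\Delta_\varepsilon)$ have level $\alpha$ under every block diagonal operator. Its *maxi-class* $MC(\Delta)$ is the set of spectra $b$ for which there is a constant $C$ such that $\mathbb P_{A,\theta}(\Delta_\varepsilon=0)\le\beta$ whenever $\varepsilon\in(0,1)$, $A$ has spectrum $b$, $\theta\in\Theta_s$ and $\|\theta\|\ge Cr_\varepsilon$.

## 3 Testing procedures and their optimal performance

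### 3.1 A lower bound for every spectrum

**Definition 3.1.** For $b_1\ge\dots\ge b_d>0$ and $\delta>0$, set
$$n_b(\delta)=\min\Big\{n\in[0,\infty):\ \sum_{k=1}^d\frac1{n+b_k^2/\delta^2}\le1\Big\},\qquad V_b(\delta)=\Big(\sum_{k=1}^db_k^{-4}\Big)^{1/2}+\frac{\sqrt{n_b(\delta)}}{b_d^2}.$$

Both functions are non-decreasing. We extend them by their limits, so that $n_b(0)=0$ and $n_b(\infty)=d$. Note that $b_d^{-2}\le V_b(0)\le b_d^{-2}\sqrt d$, and that $n_b(\delta)=0$ exactly when $\delta^2\sum_k b_k^{-2}\le1$. When $n=n_b(\delta)>0$, the level $w=\delta\sqrt n$ satisfies
$$\sum_k\frac1{b_k^2+w^2}=\frac1{\delta^2},\qquad \sum_k\frac{w^2}{b_k^2+w^2}=n.\tag{6}$$
Thus $n$ is a smoothed count of the singular values below $w$. It plays the role of the number of weak directions that $X$ cannot tell apart.

**Theorem 3.1.** For every $\gamma\in(0,1)$ there is $c=c(\alpha,\beta,\gamma)>0$ such that the following holds for all $d,b,\varepsilon,\delta$. If
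$$\rho^2\le c\,\varepsilon^2V_b(\gamma\delta),$$
then no test satisfies (4) for all $A\in\mathcal O(b)$ and all $\|\theta\|=\rho$.

The proof places the signal in the weakest direction of $A$.  Its main step, Proposition 6.3, shows that this direction is spread over the singular vectors of $X$.

### 3.2 A test that does not use the spectrum

Put $Q_\eta=(XX^T+\eta^2I)^{-1}$. Tikhonov regularization was used for tests with a known operator by Marteau and Mathé (2014). Here the regularization parameter is read off $X$. Given constants $K_0$ and $m$, and for $d>m$, let
$$\hat\eta=\min\Big\{\eta>0:\ \delta^2\operatorname{tr}Q_\eta\le K_0\ \text{ and }\ \eta^4\operatorname{tr}Q_\eta^2\ge m\Big\}.\tag{7}$$
The *regularized procedure* $\Delta^{RP}$ is the test (5) with $Q=Q_{\hat\eta}$. When $d\le m$ we take $Q=I$.

**Theorem 3.2.** For every $\gamma>1$ there are constants $K_0,m,C$, depending only on $\beta$ and $\gamma$, such that $\Delta^{RP}$ has level $\alpha$ under every $A$ and
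$$\|\theta\|^2\ge C\alpha^{-1/2}\varepsilon^2V_b(\gamma\delta)\ \Longrightarrow\ \mathbb P_{A,\theta}(\Delta^{RP}=0)\le\beta,$$
where $b$ lists the singular values of $A$.

Together, the two theorems give, for all $0<\gamma_-<1<\gamma_+$,
$$c\,\varepsilon^2V_b(\gamma_-\delta)\le(\rho^\star)^2\le C\,\varepsilon^2V_b(\gamma_+\delta),\tag{8}$$
with constants depending only on $\alpha,\beta,\gamma_\pm$. This is the precise form of (3).

## 4 Comparison of direct and inverse approaches

Letting $\delta\to\infty$ in Theorem 3.1 shows that every test which ignores $X$ needs $\|\theta\|^2\gtrsim\varepsilon^2b_d^{-2}\sqrt d$. By (8), the direct test is therefore optimal up to a constant if
$$d\lesssim b_d^4\sum_kb_k^{-4}+n_b(\gamma_-\delta),$$
and only if the same relation holds with $\gamma_+$. Without its last term, this relation is condition (1).

On the other side, the radius of the inverse test remains attainable without knowing $A$ as long as $\delta^2\sum_k b_k^{-2}$ stays bounded away from $1$ from below. The next result shows three ways in which it can be lost.

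**Proposition 4.1.** Fix $\lambda>0$ and let $d\to\infty$.

1. If $b=(1,\dots,1,d^{-1/4})$ and $\delta^2=\lambda/d$, then $(\rho^\star)^2\asymp\varepsilon^2\sqrt d$ for $\lambda<1$, and $(\rho^\star)^2\asymp\varepsilon^2d$ for $\lambda>1$.
2. If $b_k=(d+1-k)/d$, then $(\rho^\star)^2\asymp\varepsilon^2d^2\min(1+\delta d,\sqrt d)$, uniformly in $\delta$.
3. If $b_k^2=(d+1-k)/d$ and $\delta^2=\lambda/(d\log d)$, then
$$(\rho^\star)^2=\varepsilon^2\,d^{\,1+\frac12(1-1/\lambda)_++o(1)}.$$

In the first case the radius jumps from the inverse value to the direct one. In the second it moves gradually between them.

In the third case, the noise restricted to the $i$ weakest directions has operator norm of order $\delta\sqrt i$, which is $o(b_{d+1-i})$ uniformly in $i$. Each scale of the spectrum, taken alone, is thus well resolved. The errors nevertheless accumulate across scales and cost a power of $d$ when $\lambda>1$. That power depends continuously on the constant $\lambda$, so it could not be recovered from bounds that lose a fixed factor in $\delta$.

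We return to the block model of Section 2.3. Define
$$\mathcal M_\nu=\Big\{b:\ \sup_j2^{-j(2t+1/2)}\,V_{b^{(j)}}(c\,2^{-j\nu})<\infty\ \text{ for some }c>0\Big\}.$$

**Theorem 4.1.** In the block model, $MC(\Delta)\subset\mathcal M_\nu$ for every sequence of level-$\alpha$ tests $\Delta$. Equality holds for a Bonferroni combination of the tests $\Delta^{RP}$ over the blocks.

Replacing the argument $c\,2^{-j\nu}$ by $0$ or by $\infty$ gives the classes
$$\mathcal M^{IP}=\Big\{b:\sup_j2^{-j(4t+1)}\sum_k\big(b^{(j)}_k\big)^{-4}<\infty\Big\},\qquad \mathcal M^{DP}=\Big\{b:\inf_{j,k}2^{jt}b^{(j)}_k>0\Big\}.$$
The proof of Theorem 4.1 also shows that these are the largest maxi-classes when $A$ is known and when $X$ is ignored, respectively.

**Proposition 4.2.** We have $\mathcal M^{DP}\subset\mathcal M_\nu\subset\mathcal M^{IP}$. Moreover:

1. If $\nu\ge t+1/2$, then $\mathcal M_\nu=\mathcal M^{IP}$.
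2. If $\nu<t+1/2$, then $\mathcal M_\nu\ne\mathcal M^{IP}$. In this case, a spectrum with $\sup_j2^{jt}b_1^{(j)}<\infty$ belongs to $\mathcal M_\nu$ only if it belongs to $\mathcal M^{DP}$.

**Remark 4.1.** Equal noise levels $\delta=\varepsilon$ correspond to $\nu=s+t+1/4$. In that situation the whole class $\mathcal M^{IP}$ is retained if and only if $s\ge1/4$.

## 5 Conclusion

Formula (8) says, for each spectrum, how much any test can gain over the direct one when the operator is observed in Gaussian noise. We have not determined the multiplicative constants, nor whether $\gamma_\pm$ can be set to $1$. The infinite-dimensional results assume a block diagonal operator.

Several ingredients come from random matrix theory. The first equation in (6) is a boundary case of the equation of Dozier and Silverstein (2007). The condition $\delta^2\sum_k b_k^{-2}\ge1$ is the one that places the origin in the limiting spectrum of $A+\delta G$; see Bordenave and Capitaine (2016). The first case of Proposition 4.1 is a transition of the type found by Baik et al. (2005). Proposition 6.2 follows the Gaussian method described by Pastur and Shcherbina (2011).

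Delocalization of singular vectors is usually deduced from local laws, as in He et al. (2018) and Cipolloni et al. (2024). These require regularity of the spectrum and lose a small power of $d$, so they do not give (8). For Proposition 6.3 we instead use a change of variables in the style of Edelman et al. (1994). It reduces the question to the absence of condensation in a variant of the spherical model of Berlin and Kac (1952). We are not aware of an earlier bound of this form for arbitrary spectra.

## 6 Proofs

### 6.1 Technical results

Throughout, $\vartheta=A\theta$. We use Gaussian integration by parts and the Gaussian Poincaré inequality $\operatorname{Var}f(G)\le\mathbb E\|\nabla f(G)\|^2$. The first proposition collects two classical arguments; see Baraud (2002).

**Proposition 6.1.**

(i) Conditionally on $X$, the test $\Delta_Q$ has level $\alpha$. Its conditional Type-II error is at most $\beta/2$ if
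$$\vartheta^TQ\vartheta\ge L\varepsilon^2\|Q\|_{HS},\qquad L=48/(\beta\sqrt\alpha).$$

(ii) Draw $(A,\theta)$ at random, independently of the noise, with $A\in\mathcal O(b)$ and $\|\theta\|=\rho$. Let $z_1,\dots,z_d$ be the coordinates of $\vartheta$ in an orthonormal basis that is a function of $X$. Suppose that their law given $X$ is invariant under sign changes, and that
$$\mathbb E\sum_i z_i^4<4(1-\alpha-\beta)^2\varepsilon^4.$$
Then no test satisfies (4) for all $A\in\mathcal O(b)$ and all $\|\theta\|=\rho$.

**Proof.** (i) Put $h=\varepsilon^2\|Q\|_{HS}$ and $p=\vartheta^TQ\vartheta$. The statistic in (5) has conditional mean $p$ and conditional variance
$$2h^2+4\varepsilon^2\vartheta^TQ^2\vartheta\le2h^2+4hp.$$
Chebyshev's inequality gives the level. If $p\ge Lh$, the threshold is at most $p/2$, so the Type-II error is at most $8/L^2+16/L\le\beta/2$.

(ii) Under the null hypothesis, give $A$ the same law and take $\theta=0$. Given $X$ and the $|z_i|$, the $\chi^2$ divergence between the two laws of $y$ satisfies
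$$1+\chi^2=\prod_i\cosh(z_i^2/\varepsilon^2)\le\exp\Big(\sum_iz_i^4/2\varepsilon^4\Big).$$
The Kullback–Leibler divergence is at most $\log(1+\chi^2)$. By its chain rule and convexity, the divergence between the two laws of $(y,X)$ is at most $\mathbb E\sum_i z_i^4/2\varepsilon^4$. By Pinsker's inequality their total variation distance is less than $1-\alpha-\beta$, which contradicts (4). $\square$

For the next result, set
$$K=K(\eta)=\delta^2\,\mathbb E\operatorname{tr}Q_\eta,\qquad\omega=\omega(\eta)=(1+K)\eta,$$
$$\psi(w)=\sum_k\frac{\delta^2}{b_k^2+w^2},\qquad N(w)=\sum_k\frac{w^4}{(b_k^2+w^2)^2}.$$

**Proposition 6.2.** Let $\eta\ge3\delta$, and let $x\in\mathbb R^d$ be fixed and non-zero.

(i) The ratio of $\mathbb E\,x^TQ_\eta x$ to $(1+K)\,x^T(AA^T+\omega^2I)^{-1}x$ lies between $e^{-3\delta^2/\eta^2}$ and $e^{3\delta^2/\eta^2}$. Consequently
$$\Big|\psi(\omega)-\frac K{1+K}\Big|\le\frac{4\delta^2}{\eta^2}.\tag{9}$$

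(ii) $\eta^4\,\mathbb E\operatorname{tr}Q_\eta^2\le4N(\omega)+7(1+K)^2$.

(iii) Let $M\ge3$. With probability at least $1-128/M^2$, each of the three functions $f(\eta)=\operatorname{tr}Q_\eta$, $\|Q_\eta\|_{HS}$ and $x^TQ_\eta x$ satisfies
$$\tfrac18\,\mathbb Ef(\eta)\le f(\eta)\le8\,\mathbb Ef(\eta)\qquad\text{for all }\eta\ge M\delta.$$

**Proof.** (i) Let
$$H=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad H_0=\mathbb EH,\qquad R=(H-i\eta)^{-1},\qquad R_0=(H_0-i\omega)^{-1}.$$
The upper left block of $R$ is $i\eta Q_\eta$. Both diagonal blocks have trace $i\eta T$, where $T=\operatorname{tr}Q_\eta$. Integration by parts gives
$$\mathbb E[(H-H_0)R]=-\mathbb E[(i\eta\delta^2T+E_0)R],\qquad E_0=\delta^2\begin{pmatrix}0&R_{21}^T\\R_{12}^T&0\end{pmatrix},$$
and $\|E_0\|\le\delta^2/\eta$ in operator norm. Taking expectations in $(H-i\eta)R=I$, we obtain
$$\mathbb ER-R_0=R_0\,\mathbb E[E_1R],\qquad E_1=i\eta\delta^2(T-\mathbb ET)I+E_0.\tag{10}$$
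The gradient of $T$ in $X$ is $-2Q_\eta^2X$, whose squared norm is at most $4T/\eta^4$. Hence $\operatorname{Var}T\le4K/\eta^4$ and
$$(\mathbb E\|E_1\|^2)^{1/2}\le\delta^2(2\sqrt K+1)/\eta\le3\delta^2\sqrt{1+K}/\eta.$$

Let $p$ and $q$ be the two quantities compared in (i), and put $\bar x=(x,0)$. Then
$$\bar x^T(\mathbb ER-R_0)\bar x=i\eta(p-q),\qquad\mathbb E\|R\bar x\|^2=p,\qquad\|R_0^*\bar x\|^2=\frac q{1+K}.$$
By (10) and the Cauchy–Schwarz inequality, $|p-q|\le3(\delta/\eta)^2\sqrt{pq}$. Since $|\log(p/q)|\le|p-q|/\sqrt{pq}$, the first claim follows. Summing over an orthonormal basis gives (9).

(ii) Put $K'=K(2\eta)\le K$ and note that $\omega(2\eta)\le2\omega$. From $Q_\eta-Q_{2\eta}\succeq\frac34\eta^2Q_\eta^2$ we get
$$\tfrac34\delta^2\eta^2\,\mathbb E\operatorname{tr}Q_\eta^2\le K-K'.$$
Applying (9) at $\eta$ and at $2\eta$ gives
$$\frac{K-K'}{(1+K)^2}\le\frac K{1+K}-\frac{K'}{1+K'}\le\psi(\omega)-\psi(2\omega)+\frac{5\delta^2}{\eta^2}\le\frac{3\delta^2N(\omega)}{\omega^2}+\frac{5\delta^2}{\eta^2}.$$
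Combine these two bounds and use $\omega=(1+K)\eta$.

(iii) Up to fixed factors, the three functions are the squares of the Hilbert–Schmidt norm of $R$, of its Schatten $4$-norm, and of $\|R\bar x\|$. For two values $H,H'$ of the matrix, $R=(I+R(H'-H))R'$. Each of these norms therefore changes by a factor at most $1+\|H-H'\|/\eta$. So $\log f$ is a $(2\delta/\eta)$-Lipschitz function of $G$.

The Poincaré inequality gives $\operatorname{Var}f\le4(\delta/\eta)^2\,\mathbb Ef^2$, and hence $\operatorname{Var}f\le8(\delta/\eta)^2(\mathbb Ef)^2$. Thus $|f-\mathbb Ef|\le\mathbb Ef/2$ except with probability $32\delta^2/\eta^2$. Take a union bound over the three functions and over $\eta=2^jM\delta$, $j\ge0$. Between consecutive values of $\eta$, use $Q_\eta/4\preceq Q_{\eta'}\preceq Q_\eta$ for $\eta\le\eta'\le2\eta$. $\square$

The third result is the core of the lower bound.

**Proposition 6.3.** For every $\kappa>1$ there are $c_0\in(0,1]$ and $C>0$, depending only on $\kappa$, with the following property. Let $A=\operatorname{diag}(b)$, and let $w>0$ satisfy

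- (a) $\delta^2\sum_{k<d}\max(b_k,w)^{-2}\ge\kappa$;
- (b) $4b_d\le c_0w$;
- (c) $2b_d\le b_l\le w$ for some index $l$.

Then the left singular vectors $\hat u_1,\dots,\hat u_d$ of $X$ satisfy
$$\mathbb E\sum_{i=1}^d\langle\hat u_i,e_d\rangle^4\le C\,\frac{\delta^2}{w^2}.$$

**Proof.** By scaling we may take $\delta=1$. Fix $\varsigma\in(0,1/120]$ so small that
$$\chi:=\kappa(1-7\varsigma)-1-14\varsigma>0,$$
and put $c_0=\min(1,\varsigma\chi/8)$. Let $S$ be the unit sphere of $\mathbb R^d$.

*Step 1: the law of a singular pair.* Write $X=\lambda uv^T+Y$, where $\lambda>0$, $u,v\in S$, $Yv=0$ and $Y^Tu=0$. Almost every $X$ has exactly $2d$ such representations. Differentiating $Xv=\lambda u$ and $X^Tu=\lambda v$ gives
$$dX\,v=d\lambda\,u+\lambda\,du-Y\,dv,\qquad dX^Tu=d\lambda\,v+\lambda\,dv-Y^Tdu.$$
The Jacobian is therefore the absolute determinant of $\begin{pmatrix}\lambda I&-Y\\-Y^T&\lambda I\end{pmatrix}$ acting on $u^\perp\oplus v^\perp$.

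Let $\sigma=u^TAv$, and let $A_\perp$ be the compression of $A$ from $v^\perp$ to $u^\perp$. Then
$$\|X-A\|_{HS}^2=\|Au\|^2+\|Av\|^2+\lambda^2-2\lambda\sigma-\sigma^2+\|Y-A_\perp\|_{HS}^2.$$
Integrating out $Y$ amounts to replacing it by the compression of an independent copy $\tilde X$ of $X$ and taking an expectation. Build $\tilde H$ from $\tilde X$ as in Proposition 6.2. The Jacobian then equals $|P_{\lambda,\tilde X}(u,v)|$, where
$$P_{\lambda,\tilde X}(u,v)=\det\begin{pmatrix}\lambda I-\tilde H&J\\J^T&0\end{pmatrix},\qquad J=\begin{pmatrix}u&0\\0&v\end{pmatrix}.$$
Indeed, as $J$ has orthonormal columns, this bordered determinant is, up to sign, the determinant of the compression of $\lambda I-\tilde H$ to $u^\perp\oplus v^\perp$. It is a polynomial of degree at most $4$ in $(u,v)$, whatever the dimension.

Finally, write $e^{\sigma^2/2}=\mathbb Ee^{Z\sigma}$ with $Z$ standard Gaussian. For a constant $C_d$ and every even function $F\ge0$, the change of variables gives
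$$\mathbb E\sum_iF(\hat u_i)=C_d\int_0^\infty e^{-\lambda^2/2}\,\mathbb E_{Z,\tilde X}\iint_{S\times S}F(u)\,|P_{\lambda,\tilde X}(u,v)|\,e^{-\frac12\|Au\|^2-\frac12\|Av\|^2+(\lambda+Z)\sigma}\,du\,dv\,d\lambda.$$
For $F(u)=u_d^2$ the left side equals $1$. Taking next $F(u)=u_d^4$ shows that $\mathbb E\sum_i\langle\hat u_i,e_d\rangle^4$ is an average of integrals $\int u_d^2\,d\mu$, over probability measures on $S\times S$ of the form
$$d\mu\propto|P(u,v)|\,\exp\Big(-\tfrac12\|Au\|^2-\tfrac12\|Av\|^2+\zeta\,u^TAv\Big)\,du\,dv.\tag{11}$$
Here $\zeta\in\mathbb R$ and $P$ is a polynomial of degree at most $6$.

It suffices to prove $\int u_d^2\,d\mu\le C/w^2$ for every such $\mu$. The family (11) is stable under exchange of $u$ and $v$, and
$$u_d^2\le u_d^2\,\mathbf 1\{|v_d|\le|u_d|\}+v_d^2\,\mathbf 1\{|u_d|\le|v_d|\}.$$
So it is enough to bound the integral of $u_d^2$ over the two events
$$\mathcal E_1=\big\{b_d|\zeta v_d|\le c_0w^2|u_d|\big\},\qquad\mathcal E_2=\big\{b_d|\zeta v_d|>c_0w^2|u_d|,\ |v_d|\le|u_d|\big\}.$$

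*Step 2: the event $\mathcal E_1$.* We move mass from $u_d$ to the other coordinates and show that the gain in volume exceeds the loss in density.

Condition on $v$. Write $u=(x,u_d)$, $\zeta Av=(f,f_d)$ and $B=\operatorname{diag}(b_k)_{k<d}$. On each hemisphere, the density of $x$ is proportional to
$$|P(u)|\,|u_d|^{-1}e^{-\Phi(x)+\phi(u_d)},\qquad\Phi(x)=\tfrac12\|Bx\|^2-\langle f,x\rangle,\quad\phi(z)=-\tfrac12b_d^2z^2+f_dz,$$
with the same normalizing constant on both. Define
$$\Gamma=\operatorname{diag}\big(\max(b_k,w)^{-2}\big)_{k<d},\qquad\Pi=B^2\Gamma,\qquad g=\Gamma f,\qquad\bar g=\frac g{\max(1,\|g\|)},$$
and consider the affine maps $T_\tau x=x+\tau\Gamma(x+\bar g)$, $\tau\ge0$.

We have $0\preceq\Pi\preceq I$. For $\|x\|\le1$ we also have $\langle g-\bar g,x+\bar g\rangle\ge0$. Therefore
$$\langle\Pi x-g,x+\bar g\rangle\le\langle x,\Pi x\rangle-\langle(I-\Pi)x,\bar g\rangle-\|\bar g\|^2\le\langle x,\Pi x\rangle+\tfrac14\|(I-\Pi)x\|^2\le1.$$
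Since $\|B\Gamma\|\le1/w$, it follows that
$$\Phi(T_\tau x)-\Phi(x)=\tau\langle\Pi x-g,x+\bar g\rangle+\tfrac{\tau^2}2\|B\Gamma(x+\bar g)\|^2\le\tau+2\tau^2/w^2.$$
For $\tau\le w^2$, assumption (a) and $\|\Gamma\|\le w^{-2}$ give $\log\det(I+\tau\Gamma)\ge\kappa\tau(1-\tau/w^2)$. Hence
$$\det(I+\tau\Gamma)\,e^{-\Phi(T_\tau x)}\ge e^{\chi\tau}e^{-\Phi(x)}\qquad(0\le\tau\le7\varsigma w^2).\tag{12}$$

Fix $h\in(0,1]$ and consider the shell $\mathcal S_h=\mathcal E_1\cap\{h/2<u_d^2\le h\}$. Put $\tau=\varsigma w^2h$. For $u\in\mathcal S_h$ and $1\le j\le7$, let $x_j=T_{j\tau}x$. Then $\|x_j-x\|\le14\varsigma h$, so
$$\big|\|x_j\|^2-\|x\|^2\big|\le30\varsigma h\le h/4.$$
Thus $z_j=(1-\|x_j\|^2)^{1/2}$ is well defined, $z_j^2\in[h/4,5h/4]$, and $z_j/|u_d|\in[1/2,2]$.

On $\mathcal S_h$ we have $|f_d|\le c_0w^2\sqrt h$. Together with (b), this gives
$$|\phi(u_d)|\le2c_0w^2h,\qquad|\phi(\pm z_j)|\le2c_0w^2h.\tag{13}$$

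It remains to control the polynomial factor. On the sphere, $P(u)=P_0(x)+u_dP_1(x)$ with $P_0,P_1$ of degree at most $6$. The seventh finite difference of $\tau\mapsto P_i(T_\tau x)$ vanishes, so $|P_i(x)|\le35\sum_{j=1}^7|P_i(x_j)|$. Using $|p|+|q|\le|p+q|+|p-q|$, we get
$$|P(u)|\le70\sum_{j=1}^7\big(|P(x_j,z_j)|+|P(x_j,-z_j)|\big).\tag{14}$$

Integrate over $\mathcal S_h$, insert (12), (13) and (14), and change variables from $x$ to $x_j$ in each term. Each resulting integral is at most the total mass. Since $\chi\tau\ge8c_0w^2h$, we obtain
$$\mu(\mathcal S_h\mid v)\le Ce^{-4c_0w^2h}.$$
Multiplying by $h$ and summing over $h=1,\frac12,\frac14,\dots$ gives $\int_{\mathcal E_1}u_d^2\,d\mu\le C/w^2$.

*Step 3: the event $\mathcal E_2$.* We split $\mathcal E_2$ according to the sign of $\zeta u_dv_d$. The substitution $v_d\mapsto-v_d$ reverses this sign, replaces $b_d$ by $-b_d$ in (11), and preserves the degree of $P$. It therefore suffices to treat the part $\mathcal E_2^+$ where $\zeta u_dv_d>0$, with last diagonal entry $b'=\pm b_d$.

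Let $a=b_l$ be given by (c). Rotate $(u_l,u_d)$ and $(v_l,v_d)$ by a common angle $\varphi$. This preserves $du\,dv$. Up to a term that is constant along each orbit, the exponent in (11) equals
$$\Psi=\tfrac12(a^2-b_d^2)(u_d^2+v_d^2)-(a-b')\,\zeta u_dv_d.$$
Each orbit contains a point with $u_d=0$, where $\Psi\ge0$. By (b) and (c), we have $a-b'\ge a/2$ and $2b_d\le a\le c_0w^2/(4b_d)$. On $\mathcal E_2^+$ this gives
$$\Psi\le\Big(a^2-\frac{a\,c_0w^2}{2b_d}\Big)u_d^2\le-\frac{a\,c_0w^2}{4b_d}\,u_d^2\le-\frac{c_0}2w^2u_d^2.$$
Consequently
$$\frac{c_0}2\,w^2u_d^2\,\mathbf 1_{\mathcal E_2^+}\le\max_{\text{orbit}}\Psi-\Psi.\tag{15}$$

Along an orbit, $\Psi$ is a quadratic form in $(\cos\varphi,\sin\varphi)$. After a shift of $\varphi$, the right side of (15) equals $\Lambda\sin^2\varphi$ for some $\Lambda\ge0$. The conditional density of $\varphi$ is proportional to $|P(\varphi)|e^{-\Lambda\sin^2\varphi}$, where $P(\varphi)$ is a trigonometric polynomial of degree at most $6$.

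We claim that the conditional mean of $\Lambda\sin^2\varphi$ is bounded by an absolute constant. This is clear if $\Lambda\le1$. Otherwise, consider the half circle $|\varphi|\le\pi/2$; the other half is treated in the same way. Put $z=\sqrt\Lambda\tan(\varphi/2)$, which ranges over an interval containing $[-1,1]$. Then $z^2\le\Lambda\sin^2\varphi\le4z^2$. Moreover, $|P(\varphi)|\,d\varphi$ is comparable, within absolute constants, to $|p(z)|\,dz$ for a polynomial $p$ of degree at most $12$. All norms on the space of such polynomials are equivalent, so
$$\int_{\mathbb R}4z^2e^{-z^2}|p(z)|\,dz\le C\int_{-1}^1e^{-4z^2}|p(z)|\,dz.$$
This proves the claim. By (15), $\int_{\mathcal E_2}u_d^2\,d\mu\le C/w^2$, which completes the proof. $\square$

### 6.2 Proof of Theorem 3.1

Write $n=n_b(\gamma\delta)$ and $V_0=V_b(0)$. Let $C_0\ge1$ be a large constant depending only on $\gamma$.

*Case 1: $n\le C_0b_d^4V_0^2$.* Then $V_b(\gamma\delta)\le(1+\sqrt{C_0})V_0$. Take $A=\operatorname{diag}(b)$ and $\theta_k=\pm\rho b_k^{-2}/V_0$, with independent uniform signs. Then $\|\theta\|=\rho$ and $\sum_k\vartheta_k^4=\rho^4/V_0^2$. Proposition 6.1(ii) applies in the canonical basis when $c$ is small enough.

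*Case 2: $n>C_0b_d^4V_0^2$.* Then $V_b(\gamma\delta)\le2b_d^{-2}\sqrt n$. We first check the assumptions of Proposition 6.3 with $\kappa=\gamma^{-1/2}$. Put
$$n_1=n_b(\sqrt\gamma\,\delta)\ge n,\qquad w_0^2=\gamma^2\delta^2n,\qquad w_1^2=\gamma\delta^2n_1.$$
By (6),
$$\sum_k\frac1{b_k^2+w_0^2}=\frac1{\gamma^2\delta^2},\qquad\sum_k\frac1{b_k^2+w_1^2}=\frac1{\gamma\delta^2}.$$
Subtracting these identities and multiplying by $w_0^2$ gives $(1-\gamma)n\le w_1^4V_0^2$. Hence $w_1^4\ge(1-\gamma)C_0b_d^4$, and so $4b_d\le c_0w_1$ when $C_0$ is large.

At most $16b_d^4V_0^2\le16n/C_0$ indices satisfy $b_k<2b_d$. Each of them contributes at most $1/(\gamma n_1)$ to the sum $\delta^2\sum_k(b_k^2+w_1^2)^{-1}=1/\gamma$. For large $C_0$, therefore,
$$\delta^2\sum_{k:\,b_k\ge2b_d}\frac1{b_k^2+w_1^2}\ge\frac1\gamma\Big(1-\frac{16}{C_0}\Big)\ge\kappa.$$
Let $b_l$ be the smallest singular value in this sum, and put $w=\max(w_1,b_l)$. Each index in the sum satisfies $\max(b_k,w)^2\le b_k^2+w_1^2$. So (a), (b) and (c) hold, and $\delta^2/w^2\le1/(\gamma n)$.

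Now take independent Haar orthogonal matrices $O_1,O_2$, and set
$$A=O_1\operatorname{diag}(b)\,O_2^T,\qquad\theta=\rho\,O_2e_d,\qquad\text{so that }\ \vartheta=\rho b_d\,O_1e_d.$$
Let $X=\hat U\hat\Sigma\hat V^T$ be a measurable choice of singular value decomposition, and put $z=\hat U^T\vartheta$. Given $X$, the pair $(O_1,O_2)$ has density proportional to
$$\exp\big(\operatorname{tr}(X^TO_1\operatorname{diag}(b)\,O_2^T)/\delta^2\big)$$
with respect to Haar measure. For every diagonal sign matrix $D$, this density is invariant under
$$(O_1,O_2)\mapsto(\hat UD\hat U^TO_1,\ \hat VD\hat V^TO_2).$$
This map sends $z$ to $Dz$. The law of $z$ given $X$ is thus invariant under sign changes.

The matrix $O_1^TXO_2$ has the law of $\operatorname{diag}(b)+\delta G$, and its left singular vectors are the columns of $O_1^T\hat U$. Proposition 6.3 therefore yields
$$\mathbb E\sum_iz_i^4\le\frac{C\rho^4b_d^4}{\gamma n}\le\frac{4Cc^2\varepsilon^4}{\gamma}.$$
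For small $c$, Proposition 6.1(ii) concludes the proof. $\square$

### 6.3 Proof of Theorem 3.2

Proposition 6.1(i) gives the level. It also settles the case $d\le m$, because $b_d^{-2}\le V_b(0)$. Assume $d>m$ and $\theta\ne0$.

Choose $K_0$ with $K_0/(8+K_0)>\gamma^{-2}$. Then choose $m$ so large that $M=\sqrt{m/K_0}$ satisfies
$$M\ge3,\qquad\frac{128}{M^2}\le\frac\beta2,\qquad\frac{K_0}{8+K_0}-\frac4{M^2}>\gamma^{-2},\qquad m\ge896(1+8K_0)^2.$$

The function $\operatorname{tr}Q_\eta$ decreases to $0$, and $\eta^4\operatorname{tr}Q_\eta^2$ almost surely increases from $0$ to $d$. So $\hat\eta$ is well defined, and at least one constraint in (7) holds with equality at $\hat\eta$. Put $Q=Q_{\hat\eta}$ and $\hat N=\hat\eta^4\operatorname{tr}Q^2$. Since
$$m\le\hat N\le\hat\eta^2\operatorname{tr}Q\le K_0\hat\eta^2/\delta^2,$$
we have $\hat\eta\ge M\delta$.

We work on the event of Proposition 6.2(iii) with $x=\vartheta$, which has probability at least $1-\beta/2$. We evaluate the deterministic functions $K$ and $\omega$ at $\hat\eta$. On this event $K\le8K_0$, and by Proposition 6.2(ii),
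$$\hat N\le256N(\omega)+448(1+8K_0)^2\le256N(\omega)+\hat N/2.$$
Thus $\hat N\le512N(\omega)$. As $N(\omega)\le\omega^4V_b(0)^2$, this gives
$$\|Q\|_{HS}\le\sqrt{512}\,(1+K)^2V_b(0).\tag{16}$$

Let $n=n_b(\gamma\delta)$. If the second constraint in (7) is an equality, then $\hat N=m$. Otherwise $\delta^2\operatorname{tr}Q=K_0$, so $K\ge K_0/8$, and (9) gives $\psi(\omega)>\gamma^{-2}$. This means that $\omega<w:=\gamma\delta\sqrt n$. By (6), we then have $N(\omega)\le N(w)\le n$. In both cases,
$$\omega^2\|Q\|_{HS}=(1+K)^2\sqrt{\hat N}\le(1+K)^2\sqrt{m+512n}.\tag{17}$$

Finally, parts (i) and (iii) of Proposition 6.2 give
$$\vartheta^TQ\vartheta\ge\frac1{12}\,\theta^TA^T(AA^T+\omega^2I)^{-1}A\theta\ge\frac{\|\theta\|^2}{12(1+\omega^2/b_d^2)}.$$
By (16) and (17), $(1+\omega^2/b_d^2)\|Q\|_{HS}\le C'V_b(\gamma\delta)$, with $C'$ depending only on $\beta$ and $\gamma$. Taking $C=576\,C'/\beta$ ensures that $\vartheta^TQ\vartheta\ge L\varepsilon^2\|Q\|_{HS}$ on our event. Proposition 6.1(i) then bounds the Type-II error by $\beta/2+\beta/2$. $\square$

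### 6.4 Proof of Proposition 4.1

By (8), it suffices to evaluate $V_b$.

1. Here $V_b(0)\asymp b_d^{-2}=\sqrt d$. For $\lambda<1$, choose $\gamma>1$ with $\gamma^2\lambda<1$; then $n_b(\gamma\delta)=0$ for large $d$. For $\lambda>1$, choose $\gamma<1$ with $\gamma^2\lambda>1$; then $d\ge n_b(\gamma\delta)\ge d-1-d/(\gamma^2\lambda)$.

2. Here $V_b(0)\asymp b_d^{-2}=d^2$. With $u=\delta d$, the sum defining $n=n_b(\delta)$ is $\sum_{i\le d}(n+i^2/u^2)^{-1}$. It is at most $\pi u/(2\sqrt n)$, so $n\le\min(\pi^2u^2/4,d)$. Keeping only the first $p$ terms, for an integer $p\le\min(d,u^2/2)$, gives $n\ge p/2$. Hence $1+n\asymp\min(1+u^2,d)$.

3. Here $V_b(0)\asymp b_d^{-2}=d$. For fixed $\gamma$, put $n'=\gamma^2\lambda n/\log d$. Uniformly in $0\le n\le d$, the sum defining $n_b(\gamma\delta)$ equals
$$\frac{\gamma^2\lambda}{\log d}\sum_{i\le d}\frac1{i+n'}=\frac{\gamma^2\lambda}{\log d}\Big(\log\frac d{1+n'}+O(1)\Big).$$
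So $1+n_b(\gamma\delta)=d^{(1-1/(\gamma^2\lambda))_++o(1)}$. Let $\gamma_\pm\to1$ in (8). $\square$

### 6.5 Proof of Theorem 4.1

Note that $r_\varepsilon^2=\varepsilon^2D_\varepsilon^{2t+1/2}$.

Let $b\in MC(\Delta)$, with constant $C\ge1$. Fix $j$ and choose $\varepsilon$ such that $D_\varepsilon=2^{j+1}C^{1/s}$. Every signal supported on $I_j$ with norm $Cr_\varepsilon=2^{-(j+1)s}$ belongs to $\Theta_s$. If we fix the other blocks of the operator, their observations act as an independent randomization. Theorem 3.1 with $\gamma=1/2$ then gives
$$c\,V_{b^{(j)}}(\delta_\varepsilon/2)<C^2D_\varepsilon^{2t+1/2}.$$
Since $\delta_\varepsilon$ is a fixed multiple of $2^{-j\nu}$, we conclude that $b\in\mathcal M_\nu$.

Conversely, let $J=\lfloor\log_2D_\varepsilon\rfloor$. On each block $j\le J$, run $\Delta^{RP}$ with $\gamma=2$ at level $\alpha/(2(J-j+1)^2)$. Reject if one of these tests rejects. The overall level is at most $\alpha$.

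Let $b\in\mathcal M_\nu$, with constant $c$, and choose an integer $p\ge0$ with $2^{1-p\nu}\le c$. Then $2\delta_\varepsilon\le c\,2^{-j\nu}$ for all $j\le J-p$. Suppose that $\theta\in\Theta_s$ meets the condition of Theorem 3.2 on none of these blocks. Then
$$\|\theta\|^2\le C_1\varepsilon^2\sum_{0\le j\le J-p}(J-j+1)\,2^{j(2t+1/2)}+2^{-2s(J-p+1)}\le C_2r_\varepsilon^2,$$
with constants independent of $\varepsilon$. Every signal of $\Theta_s$ with larger norm therefore meets the condition on some block, and is detected with probability at least $1-\beta$. $\square$

### 6.6 Proof of Proposition 4.2

The inclusions follow from the monotonicity of $V_b$.

If $b\in\mathcal M^{IP}$, the Cauchy–Schwarz inequality gives $\sum_k(b_k^{(j)})^{-2}\le C2^{j(2t+1)}$. When $\nu\ge t+1/2$ and $c$ is small, it follows that $n_{b^{(j)}}(c\,2^{-j\nu})=0$ for all $j$. Hence $b\in\mathcal M_\nu$.

Now let $\nu<t+1/2$. Definition 3.1 always gives $n_b(\delta)\ge d-b_1^2/\delta^2$. If $b_1^{(j)}\le C2^{-jt}$, then for every $c>0$ we have $n_{b^{(j)}}(c\,2^{-j\nu})\ge2^{j-1}$ for all large $j$. Membership in $\mathcal M_\nu$ thus forces membership in $\mathcal M^{DP}$. The spectrum $b^{(j)}=2^{-jt}(1,\dots,1,2^{-j/4})$ satisfies this bound on $b_1^{(j)}$ and lies in $\mathcal M^{IP}\setminus\mathcal M^{DP}$. So $\mathcal M_\nu\ne\mathcal M^{IP}$. $\square$

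## References

Autin, F., Clausel, M., Freyermuth, J.-M. and Marteau, C. (2018). Maxiset point of view for signal detection in inverse problems. arXiv:1803.05875.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

Berlin, T. H. and Kac, M. (1952). The spherical model of a ferromagnet. *Phys. Rev.* 86.

Bordenave, C. and Capitaine, M. (2016). Outlier eigenvalues for deformed i.i.d. random matrices. *Comm. Pure Appl. Math.* 69.

Cipolloni, G., Erdős, L., Henheik, J. and Schröder, D. (2024). Optimal lower bound on eigenvector overlaps for non-Hermitian ensembles. *J. Funct. Anal.* 287.

Delattre, S., Hoffmann, M., Picard, D. and Vareschi, T. (2012). Blockwise SVD with error in the operator and application to blind deconvolution. *Electron. J. Stat.* 6.

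Dozier, R. B. and Silverstein, J. W. (2007). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.* 98.

Edelman, A., Kostlan, E. and Shub, M. (1994). How many eigenvalues of a random matrix are real? *J. Amer. Math. Soc.* 7.

Efromovich, S. and Koltchinskii, V. (2001). On inverse problems with unknown operators. *IEEE Trans. Inform. Theory* 47.

He, Y., Knowles, A. and Rosenthal, R. (2018). Isotropic self-consistent equations for mean-field random matrices. *Probab. Theory Related Fields* 171.

Hoffmann, M. and Reiß, M. (2008). Nonlinear estimation for linear inverse problems with error in the operator. *Ann. Statist.* 36.

Ingster, Yu. I., Sapatinas, T. and Suslina, I. A. (2012). Minimax signal detection in ill-posed inverse problems. *Ann. Statist.* 40.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32.

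Kroll, M. (2019). Rate optimal estimation of quadratic functionals in inverse problems with partially unknown operator and application to testing problems. *ESAIM Probab. Stat.* 23.

Laurent, B., Loubes, J.-M. and Marteau, C. (2011). Testing inverse problems: a direct or an indirect problem? *J. Statist. Plann. Inference* 141.

Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.* 6.

Marteau, C. and Mathé, P. (2014). General regularization schemes for signal detection in inverse problems. *Math. Methods Statist.* 23.

Marteau, C. and Sapatinas, T. (2017). Minimax goodness-of-fit testing in ill-posed inverse problems with partially unknown operators. *Ann. Inst. Henri Poincaré Probab. Stat.* 53.

Marteau, C. and Sapatinas, T. (2025). Minimax testing in a statistical inverse problem with unknown operator. arXiv:2509.01567.

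Pastur, L. and Shcherbina, M. (2011). *Eigenvalue Distribution of Large Random Matrices.* American Mathematical Society.

Schluttenhofer, S. and Johannes, J. (2020). Adaptive minimax testing in inverse Gaussian sequence space models. arXiv:2002.07623.
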